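\documentclass[preprint]{elsarticle}
\usepackage[total={450pt,620pt}]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newdefinition{definition}{Definition}
\newdefinition{assumption}{Assumption}
\newdefinition{condition}{Condition}
\newdefinition{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Risk}{\mathcal{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Poi}{Poi}

\begin{document}

\title{Performance Indices under a Growing Number of Classes: The Limits of Estimation and Certification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A classifier is tested on $C$ randomly drawn classes, with arbitrary class imbalance, and deployed on $K$ classes. We determine when a performance index can predict its average class-specific accuracy in deployment, for classifiers that score each class separately. No function of the confusion matrix can do so unless $K/C\to1$. With the full test data and no assumption on the scores, prediction is possible exactly when $K=o(C)$. For Bayes classifiers it is possible exactly when $K=o(C\log C)$. Both limits follow from one minimax formula, governed by the presence of hub classes. Nearest neighbor classifiers in $\mathbb{R}^d$ pass from one limit to the other as the kissing number of $\mathbb{R}^d$ passes $C^{1+o(1)}$. Finally, every such classifier can be repaired. From the test set alone we construct a modified classifier and an index which, up to a vanishing error, is at least the accuracy of the original classifier and at most that of the modified one. This is possible exactly when $K=o(C\log C)$, and for $K/C\to t\ge1$ the optimal error is $C^{-1/\max(2,t)+o(1)}$.
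\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview}
A performance index is computed on a test set, but it is read as a statement about the task on which the classifier will be used. The two often differ in the class proportions and in the number of classes. A face recognizer, for instance, may be tested on a thousand people, with very unequal numbers of photographs, and then used on many more.

The Average Class-Specific Accuracy (ACSA), or balanced accuracy, deals with the first difference, since its expectation does not depend on the class sizes. The second difference is harder, because new classes compete with the old ones and the class-specific accuracies themselves change. This article asks which index, if any, can be computed on $C$ classes and remain valid for $K$ classes.

\subsection{Background}
One line of work compares indices through formal properties of the confusion matrix \cite{sokolova,gosgens}. Mullick \emph{et al.} \cite{mullick} call dependence on the class proportions Type 1 distortion, and shrinkage of the range with the number of classes Type 2 distortion. They require row-scaling invariance and a range independent of $C$, and ACSA is one of the indices they recommend. Their analysis holds the class-specific performance fixed, so it does not say what a value observed with $C$ classes implies for $K$ classes.

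A second line treats this as a prediction problem, in biometrics \cite{grother,rocher}, brain decoding \cite{kay} and retrieval \cite{meivar}. Zheng \emph{et al.} \cite{zheng} formulated the model that we use, and showed that the expected accuracy with $K$ classes is the $(K-1)$-th moment of a fixed distribution. Slavutsky and Benjamini \cite{slavutsky} related this distribution to a reversed ROC curve. The proposed predictors rely on kernel smoothing, basis expansions, parametric laws or neural networks. To our knowledge, neither the attainable range of $K$ nor the minimax error was known.

The problem contains the estimation of the number of distinct species in a larger sample \cite{good} as a special case. There, $C$ observations allow extrapolation up to order $C\log C$ \cite{osw,valiant}, and Polyanskiy and Wu \cite{pw} found the optimal exponent by convex duality. Eriksson \cite{eriksson} allows each observation to be a set of bounded size. We borrow from this literature the smoothing of an unbiased estimator, where Laguerre and Bessel functions already appear \cite{osw}, and lower bounds based on two Poisson mixtures. Our lower bound for Bayes classifiers is essentially the species lower bound, and we do not claim it as new.

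\subsection{Motivation}
In the species problem an observation affects one count. In classification a single class can change the outcome for every test point. Classes that attract many test points are known as hubs \cite{hubs}.

\begin{example}\label{ex}
Take a classifier that never errs, and let a fraction $10^{-4}$ of all classes be corrupted so that they outscore every other class on every input. A test set with $C=1000$ classes contains none of them with probability at least $0.9$. Its ACSA is then $1$, however many test points are collected. With $K=50000$ classes the expected ACSA is below $0.01$.
\end{example}

Related obstacles are known for the missing mass in metric spaces \cite{maurer} and for verification thresholds \cite{khazem}. In practice, hubs are damped with the help of a bank of queries \cite{bogolin}. The example leaves two questions. Which classifiers can be evaluated beyond the tested number of classes? Can all the others be repaired, with a guarantee?

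\subsection{Contribution}
We answer both questions. Table \ref{tab:summary} lists the resulting limits, none of which depends on the class imbalance.
\begin{enumerate}
\item Theorem \ref{th:conf} shows that no function of the confusion matrix, however normalized, transfers to a substantially different number of classes.
\item Theorem \ref{th:main} gives the minimax error, up to logarithmic factors, for all $C$, $K$ and all levels of hubness. An explicit index based on ranks attains it.
\item Theorem \ref{th:nn} applies this to Bayes and nearest neighbor classifiers, and locates the critical dimension for the latter.
\item Theorem \ref{th:cert}, our main result, needs no assumption on the scores. After a modification learned from the test set, accuracy can be certified with the same range and the same optimal exponent as for a Bayes classifier.
\end{enumerate}

\begin{table}[!ht]
\centering\small
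\caption{When a vanishing worst-case error is attainable. Here $\tau_d$ is the kissing number of $\mathbb{R}^d$.}
\label{tab:summary}
\begin{tabular}{llll}\toprule
Classifiers & Task & Possible exactly when & Theorem\\\midrule
Arbitrary scores & estimation & $K=o(C)$ & \ref{th:main}\\
Bayes & estimation & $K=o(C\log C)$ & \ref{th:nn}\\
Nearest neighbor, $\tau_d\le C^{1-\varepsilon}$ & estimation & $K=o(C\log C)$ & \ref{th:nn}\\
Nearest neighbor, $\tau_d\ge C^{1+\varepsilon}$ & estimation & $K=o(C)$ & \ref{th:nn}\\
Arbitrary scores & certification & $K=o(C\log C)$ & \ref{th:cert}\\\bottomrule
\end{tabular}
\end{table}

\section{Desirable properties under a changing number of classes}
We begin with the model.

\begin{definition}[after Zheng \emph{et al.} \cite{zheng}]
A \emph{population} $P=(\pi,F,s)$ consists of a distribution $\pi$ of classes, a distribution $F_y$ of test points for each class $y$, and a real score $s(y,x)$, all measurable on standard Borel spaces. For every $x$, the law of $s(Y,x)$ with $Y\sim\pi$ has no atoms. Given finitely many classes, the classifier assigns $x$ to the one with the highest score.
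\end{definition}

A class $y$ includes whatever was learned from its own training instances, such as a template or a density estimate. We call $P$ a \emph{Bayes population} if the $F_y$ have densities $p_y$ with respect to a common $\sigma$-finite measure, and $s(z,x)>s(y,x)$ implies $p_z(x)\ge p_y(x)$. The classifier then maximizes the expected ACSA for every number of classes.

A \emph{probe} is a pair $\omega=(Y,X)$ with $Y\sim\pi$ and $X\sim F_Y$. A class $z$ \emph{beats} $\omega$, written $z\succ\omega$, if $s(z,X)>s(Y,X)$. Put $V(\omega)=\pi\{z:z\succ\omega\}$. The expected ACSA on $K\ge2$ independent classes is \cite{zheng}
\begin{equation}\label{eq:AK}
A_K=\E(1-V)^{K-1}.
\end{equation}

\begin{assumption}
The test set consists of $C\ge2$ independent classes $Y_1,\dots,Y_C\sim\pi$ and, given these, of $n_i$ independent points from each $F_{Y_i}$. The numbers $n_i\ge1$ are fixed and arbitrary.
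\end{assumption}

An \emph{index} $f$ is a possibly randomized function of the test set. It may depend on $K$, $F$ and $s$, but not on $\pi$. This generality only strengthens the lower bounds: the indices we construct use nothing but the relation $\succ$ within the test set. Limits are taken as $C\to\infty$, with $K$ and the $n_i$ depending on $C$.

\begin{condition}[Estimation]\label{c1}
For a given family $\mathcal P$ of populations, $\sup_{P\in\mathcal P}\E|f-A_K|\to0$.
\end{condition}

An evaluator may also be allowed to change the classifier after seeing the test set. Let $\widetilde A_K$ be the expected ACSA of the modified classifier on $K$ fresh classes, given the test set.

\begin{condition}[Certification]\label{c2}
Uniformly over \emph{all} populations, $\E\mathcal L\to0$, where
\[
\mathcal L=(A_K-f)_++(f-\widetilde A_K)_+ .
\]
\end{condition}

The second term says that the deployed classifier delivers the reported value. The first says that this value is no less than the accuracy of the original classifier, which excludes trivial certificates.

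The next quantity decides whether Condition \ref{c1} can be met.

\begin{definition}
Let $h_v(z)=\Pp(z\succ\omega,\ V(\omega)\le v)$. The \emph{hubness} of $P$ is
\[
H(P)=\sup_{v>0}v^{-2}\int h_v(z)^2\,\pi(dz).
\]
\end{definition}

Since $\int h_v\,d\pi=\E[V\one\{V\le v\}]\le v$, we have
\begin{equation}\label{eq:sup}
H(P)\le\sup_{z,v}h_v(z)/v .
\end{equation}

Table \ref{tab:notation} collects the remaining notation.

\begin{table}[!ht]
\centering\small
\caption{Notation.}\label{tab:notation}
\begin{tabular}{ll}\toprule
$t$, $T$ & $t=(K-1)/(C-1)$ and $T=\max(2,t)$.\\
$L_r(u)$ & Laguerre polynomial $\sum_k\binom rk(-u)^k/k!$.\\
$\J(u)$ & Bessel function $J_0(2\sqrt u)=\sum_k(-u)^k/k!^2$.\\
$c$, $c'$ & Positive absolute constants, which may change from line to line.\\\bottomrule
\end{tabular}
\end{table}

We use some classical facts. For $u\ge0$ and $z>0$ (see \cite[(7.21.3) and Theorem 5.4]{szego} for those involving $L_r$),
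\begin{gather}
|L_r(u)|\le e^{u/2},\qquad|\J(u)|\le1,\qquad1-\J(u)\le u,\label{eq:bounds}\\
\int_0^\infty e^{-z\lambda}\frac{\lambda^r}{r!}\J(u\lambda)\,d\lambda=z^{-r-1}e^{-u/z}L_r(u/z).\label{eq:laplace}
\end{gather}
Taking expectations term by term, with $U$ exponential of mean $\theta$, gives
\begin{align}
\E L_{\Bin(m,p)}(u)&=L_m(pu),&\E L_{\Poi(\lambda)}(u)&=\J(\lambda u),\label{eq:thin}\\
\E L_m(pU)&=(1-\theta p)^m,&\E\J(\lambda U)&=e^{-\theta\lambda}.\label{eq:mix}
\end{align}
We also need
\begin{equation}\label{eq:exp}
0\le e^{-mp}-(1-p)^m\le1/m\qquad(m\ge1,\ 0\le p\le1).
\end{equation}
Finally, if two laws $Q_0,Q_1$ satisfy $\chi^2(Q_1\|Q_0)\le e-1$, then $\int\min(dQ_0,dQ_1)\ge1/(2e)$ \cite[Lemmas 2.6 and 2.7]{tsybakov}. Hence, for any statistic $f$ and numbers $a_0,a_1$,
\begin{equation}\label{eq:lecam}
\max_i\E_{Q_i}|f-a_i|\ge|a_1-a_0|/(4e).
\end{equation}
This applies to products of $m$ factors, each of divergence at most $1/m$.

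\section{Analysis of the indices based on the confusion matrix}
We first rule out every index of the kind studied in \cite{sokolova,gosgens,mullick}.

\begin{theorem}\label{th:conf}
Suppose $K/C\to u\in[0,\infty]$ with $u\ne1$. No index computed from $K$ and the confusion matrix alone satisfies Condition \ref{c1} for the Bayes populations.
\end{theorem}

\begin{proof}
Let $y$ be uniform on $(0,1]^D$, with $D=C(\sum_in_i)^2$. A test point of class $y$ is $(I,q,\lceil qy_I\rceil)$, where $I$ is a uniform coordinate and $q$ is an independent random positive integer. The score
\[
s(y,(I,q,k))=\one\{\lceil qy_I\rceil=k\}+y_I/2
\]
defines a Bayes population. Its accuracy is $A_K=\E\phi_q(K)$, where $\phi_q(K)=\frac qK(1-(1-1/q)^K)$.

In the first population take $q=C$. In the second let $q$ take the values $1$ and $(C+K)^2$, with probabilities chosen to give the same $A_C$. The larger value then has probability $1-1/e+o(1)$.

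With probability at least $1-1/C$, all test points use different coordinates. Given this, the predictions are independent, and each is correct with probability $A_C$ and otherwise uniform on the wrong labels. The laws of the two confusion matrices are therefore within $1/C$ in total variation.

In the first population $A_K\to(1-e^{-u})/u$, read as $1$ at $u=0$ and as $0$ at $u=\infty$. In the second, $A_K=1-1/e+1/(eK)+o(1)$. For $u\ne1$ these values stay apart, so no index is close to both.
\end{proof}

\section{Analysis of the indices based on ranks}
The confusion matrix records which class came first. We now use the position of the true class in the ranking.

\begin{definition}
Let $R_{ij}$ be the number of test classes that beat the $j$-th test point of class $i$. For a real function $g$ on the nonnegative integers, put
\[
\Lambda_g=\frac1C\sum_{i=1}^C\frac1{n_i}\sum_{j=1}^{n_i}g(R_{ij}).
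\]
\end{definition}

The choice $g(r)=\one\{r=0\}$ gives ACSA. The first two lemmas bound the variance and the bias of $\Lambda_g$.

\begin{lemma}\label{lem:var}
Let $H\ge1$, $0<\eta\le1$ and $\rho=1-\eta$. If $H(P)\le H$ and $|g(r)|\le B\rho^r$ for all $r$ (with $0^0=1$), then $\Var\Lambda_g\le cB^2H/(\eta^2C)$.
\end{lemma}

\begin{proof}
The index is an average, over all ways of keeping one point per class, of the index with all $n_i=1$. By convexity we may assume $n_i=1$. We may also assume $C\ge4$. The test set now consists of independent probes $\omega_i=(Y_i,X_i)$, with ranks $R_i$ and $V_i=V(\omega_i)$.

For $i\ne1$ put $I_i=\one\{Y_1\succ\omega_i\}$ and $R_i^-=R_i-I_i$. The quantity $C^{-1}\sum_{i\ne1}g(R_i^-)$ does not depend on $\omega_1$. It differs from $\Lambda_g$ by at most $B(1+2S)/C$, where $S=\sum_{i\ne1}I_i\rho^{R_i^-}$. The Efron--Stein inequality \cite[Theorem 3.1]{blm} and symmetry give
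\[
\Var\Lambda_g\le B^2\,\E(1+2S)^2/C .
\]
Let $b=\eta(C-3)\ge\eta C/4$. Each diagonal term of $\E S^2$ is at most $\E[Ve^{-bV}]\le1/b$. For $i\ne j$, condition on $\omega_1,\omega_i,\omega_j$. Each of the other $C-3$ classes contributes an independent factor of mean at most $1-\eta\max(V_i,V_j)$. The term $(i,j)$ is thus at most
\[
\E\big[I_iI_je^{-b\max(V_i,V_j)}\big]=\int_0^\infty be^{-bv}\int h_v(z)^2\,\pi(dz)\,dv\le\frac{2H}{b^2}.
\]
Hence $\E S^2\le4/\eta+32H/\eta^2$.
\end{proof}

\begin{lemma}\label{lem:bias}
Let $K\ge C$, $m=C-1$, $0<\eta<1$ and $0<a\le2\eta m/3$. Put $\rho=1-\eta$, $\theta=(t-\eta)/\rho$ and
\begin{equation}\label{eq:g}
g(r)=\rho^r\int_0^a\theta^{-1}e^{-u/\theta}L_r(u)\,du .
\end{equation}
Then $|\E\Lambda_g-A_K|\le2e^{-a/\theta}+1/m$ for every population.
\end{lemma}

\begin{proof}
Given a probe with $V=v$, its rank $R$ is $\Bin(m,v)$. It suffices to compare $\E g(R)$ with $(1-v)^{tm}$. By \eqref{eq:thin},
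\[
\Psi(u):=\E[\rho^RL_R(u)]=(1-\eta v)^mL_m\Big(\frac{\rho vu}{1-\eta v}\Big).
\]
Since $\rho\le1-\eta v$, \eqref{eq:bounds} gives $|\Psi(u)|\le e^{-\eta mv+uv/2}$. By \eqref{eq:mix},
\[
\int_0^\infty\theta^{-1}e^{-u/\theta}\Psi(u)\,du=(1-\eta v-\theta\rho v)^m=(1-tv)^m .
\]
Suppose $v\le1/\theta$. The part of this integral over $u>a$ is at most $2e^{-a/\theta}$ in absolute value. As $\theta\ge t\ge1$, we have $(1-tv)^m\le(1-v)^{tm}\le e^{-tmv}$, and \eqref{eq:exp} finishes this case. If $v>1/\theta$, then $|\E g(R)|$ and $(1-v)^{tm}$ are both at most $e^{-av}\le e^{-a/\theta}$.
\end{proof}

The lower bounds use the following populations.

\begin{definition}\label{def:group}
A \emph{grouped population} has groups $j=0,\dots,G$. Group $j$ contains \emph{strong} classes of total mass $p_j>0$ and, if $j\ge1$, \emph{weak} classes of total mass $w$. Each class carries an independent uniform tag $\xi\in[0,1]$. A strong class of group $j$ always emits the test point $(j,*)$, and a weak one emits $(j,\xi)$. Every class has base score $\xi/2$. A strong class gains $2$ on all points of its group, and a weak class gains $1$ on its own point.
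\end{definition}

A strong probe has $V=p_j(1-\xi)$ and a weak probe has $V=p_j$. Weak classes beat no probe, and a strong class of group $j$ has $h_v\le v+w\one\{j\ge1,\,p_j\le v\}$. By \eqref{eq:AK} and \eqref{eq:sup},
\begin{equation}\label{eq:group}
A_K=\sum_{j=0}^G\frac{1-(1-p_j)^K}{K}+w\sum_{j=1}^G(1-p_j)^{K-1},\qquad H(P)\le1+\frac{w}{\min_{j\ge1}p_j}.
\end{equation}
If $w=0$ we omit the weak classes. The population is then Bayes, and $KA_K$ is the expected number of distinct species in $K$ draws from $(p_j)$.

\begin{lemma}\label{lem:prior}
There is an absolute constant $c_1\ge1$ with the following property. For $0<\kappa\le1$ and $b\ge1$ there are probability measures $\mu_0,\mu_1$ on $[1,\infty)$, with equal means and second moments at most $c_1^2b^2$, such that
\[
\int e^{-\lambda}\,d(\mu_1-\mu_0)\ge\frac{ce^{-b}}{b},\qquad\chi^2(Q_1\|Q_0)\le\kappa^{-4}e^{-(b-1)/\kappa},
\]
where $Q_i=\int\Poi(\kappa\lambda)\,\mu_i(d\lambda)$.
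\end{lemma}

\begin{proof}
Fix a smooth probability density $\varphi$ with compact support in $(0,1)$. Put $\gamma=\kappa/b\le1$ and
\[
\varphi_*(u)=\Big(1-\gamma\frac d{du}\Big)^2\varphi(u-b),\qquad\psi(\lambda)=\int\varphi_*(u)\J(u\lambda)\,du .
\]
The operator $\frac d{du}u\frac d{du}$ multiplies $\J(u\lambda)$ by $-\lambda$. Applying it four times and integrating by parts gives $|\psi(\lambda)|\le c\min\{1,(b/\lambda)^4\}$.

Let $\Delta(d\lambda)=(\varepsilon/b)e^{-\gamma\lambda}\psi(\lambda)\,d\lambda$ on $[0,\infty)$, where $\varepsilon$ is a small absolute constant. Then $|\Delta|$ has mass at most $1/2$ and second moment at most $cb^2$. By \eqref{eq:laplace} with $r=0$ and integration by parts,
\[
\int e^{-z\lambda}\Delta(d\lambda)=\frac{\varepsilon z^2}{b(z+\gamma)^3}\int\varphi(u-b)e^{-u/(z+\gamma)}\,du\qquad(z>-\gamma).
\]
The double zero at $z=0$ shows that $\Delta$ has zero mass and zero first moment. The value at $z=1$ is at least $\varepsilon e^{-b-1}/(8b)$.

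Let $\mu_0$ be $|\Delta|+\frac12\kappa^2\gamma e^{-\gamma\lambda}d\lambda$, completed to a probability measure by an atom at $0$, and let $\mu_1=\mu_0+\Delta$. Both have second moment at most $cb^2$. Put $\sigma_r=\kappa^r(\kappa+\gamma)^{-r-1}$, so that $\sum_r\sigma_r=1/\gamma$. The exponential component gives $Q_0(r)\ge\kappa^2\gamma\sigma_r/2$. By \eqref{eq:laplace} and \eqref{eq:bounds},
\[
|Q_1(r)-Q_0(r)|\le\frac{c\varepsilon}{b}\,\sigma_r\,e^{-b/(2(\kappa+\gamma))}.
\]
Thus $\chi^2(Q_1\|Q_0)\le c\varepsilon^2\kappa^{-4}e^{-b/(\kappa+\gamma)}$. This suffices for small $\varepsilon$, because $b/(\kappa+\gamma)\ge(b-1)/\kappa$.

Finally, translate both measures by $1$. This divides the separation by $e$. It convolves both $Q_i$ with $\Poi(\kappa)$, which cannot increase their divergence.
\end{proof}

We can now determine the minimax error.

\begin{theorem}\label{th:main}
For $C,K\ge2$ and $1\le H\le\infty$, put
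\[
\Risk=\inf_f\sup_{H(P)\le H}\E|f-A_K|,\qquad N=\max\Big\{1,\frac C{\min(H,K)}\Big\},\qquad\beta=\frac{\log N}{T}.
\]
For all class sizes $n_i\ge1$,
\begin{equation}\label{eq:main}
c\,(1+\beta)^{-3}e^{-\beta}\le\Risk\le c'(1+\beta)^2e^{-\beta}.
\end{equation}
Thus Condition \ref{c1} can be met exactly when $\beta\to\infty$. For $H=\infty$, the error $\Risk$ is within constant factors of $\min\{1,\sqrt{K/C}\}$. For $H=1$, the lower bound holds already for grouped populations with $w=0$.
\end{theorem}

\begin{proof}
1) \emph{Upper bound for $K\le C$.} Form $\lfloor C/K\rfloor$ disjoint sets of $K$ classes, compute ACSA within each, and average. This is unbiased. By Lemma \ref{lem:var} with $\eta=1$, each term has variance at most $c\min(1,H/K)$. Hence $\Risk\le cN^{-1/2}=ce^{-\beta}$.

2) \emph{Upper bound for $K>C$.} We may assume $N\ge4e^2$, so that $N=C/H$. Let $a\ge2$ solve $a^2e^a=N$, and use \eqref{eq:g} with $\eta=1/a$. Lemma \ref{lem:bias} applies because $C\ge N\ge7a^2$. We have $(1-\eta)/T\le1/\theta\le2/T$, so $u/\theta\ge u/T-1/2$ for $u\le a$. By \eqref{eq:bounds}, Lemma \ref{lem:var} applies with $B=(4a/T)e^{a/2-a/T}$. The two lemmas give
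\[
\E|\Lambda_g-A_K|\le c(1+a/T)e^{-a/T}+2/N .
\]
Now $a/T\le\beta$, $1/N\le e^{-\beta}$, and $e^{-a/T}=a^{2/T}e^{-\beta}\le(T\beta)^{2/T}e^{-\beta}\le3(1+\beta)e^{-\beta}$.

3) \emph{The bound $\Risk\ge cN^{-1/2}$.} Let $H'=\min(H,K)$. We compare two grouped populations with the same $F$ and $s$, so the test points carry no information beyond the classes.

If $H'<64$, take $w=0$, $G=K^2$ and $p_j=r/G$ for $j\ge1$, with $r=1/4$ or $r=(1+C^{-1/2})/4$. The divergence per class is $1/(3C)$. For $r\le1/2$,
\[
dA_K/dr=(1-r/G)^{K-1}-r^{K-1}\ge1/4 .
\]
Since $N\ge C/64$, \eqref{eq:lecam} gives the claim.

If $H'\ge64$, take $w=H'/(8K)$, $G=\lceil K/H'\rceil$ and $p_j=p$ for $j\ge1$, with $p=1/(4K)$ or $p=(1+N^{-1/2})/(4K)$. Then $p_0\ge1/2$ and $H(P)\le1+H'/2\le H$. The divergence per class is at most $G/(2KN)\le1/(H'N)\le1/C$. Between the two values of $p$,
\[
dA_K/dp\le G\big(1-w(K-1)(1-p)^{K-2}\big)\le G(1-H'/32)\le-K/64 .
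\]
Again \eqref{eq:lecam} gives the claim.

This proves the lower bound in \eqref{eq:main} when $t\le2$ or $N$ is bounded. With step 1, it also proves the statement for $H=\infty$.

4) \emph{Lower bound for $t>2$ and large $N$.} Here $K\ge2C$ and $N=C/H$. Put
\[
\kappa=\Big(1+\frac1{2+2\beta}\Big)\frac CK,\qquad b=1+\kappa\log(2N\kappa^{-5}),\qquad G=\Big\lfloor\frac K{4c_1^2b^2H}\Big\rfloor .
\]
Then $\kappa\le1$ and $\kappa\log N\le(\beta+\frac12)C/(C-1)$, so $1\le b\le\beta+c$. As $K/H\ge N$ is large, $G\ge K/(8c_1^2b^2H)$. Also $G\le2N/\kappa$, so the divergence in Lemma \ref{lem:prior} is at most $1/G$.

Under hypothesis $i\in\{0,1\}$, draw $\lambda_1,\dots,\lambda_G$ independently from $\mu_i$, whose mean we call $\bar\lambda$. Let $W=0$ if $H<4$, and $W=H-1$ otherwise. In group $j\ge1$, give weight $\lambda_j$ to the strong classes and weight $W$ to the weak ones. Give group $0$ the weight $K-G(\bar\lambda+W)\ge K/2$. The total weight is $KS$, where
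\[
S\ge1/2,\qquad\E S=1,\qquad\Var S\le1/K .
\]
Dividing the weights by $KS$ yields a grouped population of hubness at most $1+W\le H$.

We have $G(1+W)\le K$, $|e^{-\lambda/S}-e^{-\lambda}|\le|S-1|$ and $|1/S-1|\le2|S-1|$. So \eqref{eq:group} and \eqref{eq:exp} give
\[
\Big|A_K-\frac GK-\frac{W-1}K\sum_{j=1}^Ge^{-\lambda_j}\Big|\le c\Big(|S-1|+\frac1K\Big).
\]
Here $H/4\le|W-1|\le H$. The approximating expression has variance at most $H^2G/K^2\le1/N$. If $a_i$ denotes its mean under hypothesis $i$, then
\begin{equation}\label{eq:sep}
\E_i|A_K-a_i|\le cN^{-1/2},\qquad|a_1-a_0|\ge c'b^{-3}e^{-b}.
\end{equation}

Now reveal $M\sim\Poi(\kappa KS)$ independent classes. The numbers of strong classes in groups $1,\dots,G$ are independent with law $Q_i$. The other counts are independent of these and have the same law under both hypotheses. The same holds for the tags and the ordering, given the counts. The divergence between the two hypotheses is therefore at most $e-1$.

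Since $\E M=\kappa K$ and $\Var M\le2\kappa K\le3C$, Chebyshev's inequality gives $\Pp(M<C)\le12(1+\beta)^2/C\le cN^{-1/2}$. If $M\ge C$, generate test points for the first $C$ classes and apply any index. Otherwise return $0$. By \eqref{eq:lecam} and \eqref{eq:sep},
\[
\Risk+cN^{-1/2}\ge c'(1+\beta)^{-3}e^{-\beta}.
\]
By step 3, the left side is at most a constant multiple of $\Risk$.
\end{proof}

\section{Analysis of the Bayes and nearest neighbor classifiers}
Hubness cannot be bounded from the test set, as Example \ref{ex} shows. For two basic families it can be bounded in advance.

\begin{definition}
In a \emph{nearest neighbor population} in $\mathbb{R}^d$, a class consists of an identity and a template. Given the identity, the template and the test points are independent and identically distributed in $\mathbb{R}^d$. The score is minus the Euclidean distance to the template.
\end{definition}

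The kissing number $\tau_d$ is the largest number of unit vectors in $\mathbb{R}^d$ with pairwise distances at least $1$. It satisfies $e^{cd}\le\tau_d\le e^{c'd}$ \cite[Chapter 1]{conway}. The second part of the next lemma adapts a classical covering argument \cite{stone,miller}.

\begin{lemma}\label{lem:hub}
Bayes populations have $H(P)\le1$. Nearest neighbor populations in $\mathbb{R}^d$ have $H(P)\le\tau_d$.
\end{lemma}

\begin{proof}
For fixed $x$ and $Y\sim\pi$, the variable $V(Y,x)$ is uniform on $[0,1]$. In a Bayes population, $z\succ(y,x)$ implies $p_y(x)\le p_z(x)$. Writing $dx$ for the common measure,
\[
h_v(z)\le\iint p_z(x)\one\{V(y,x)\le v\}\,\pi(dy)\,dx\le v .
\]

In a nearest neighbor population, templates and test points have the same atomless marginal law $\mu$. Identify $z$ with its template, and let $B_x$ be the open ball with center $x$ and radius $|x-z|$. Then $h_v(z)\le\mu(E)$, where $E=\{x\ne z:\mu(B_x)\le v\}$.

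In a compact subset of $E$, choose a point $x_1$ farthest from $z$, delete $B_{x_1}$, and repeat. For $i<j$ we have $|x_i-x_j|\ge|x_i-z|\ge|x_j-z|$, so these points subtend an angle of at least $60^\circ$ at $z$. The process thus ends within $\tau_d$ steps. By inner regularity, $\mu(E)\le\tau_dv$. Both claims now follow from \eqref{eq:sup}.
\end{proof}

The following configuration will show that the kissing number is the right threshold.

\begin{lemma}\label{lem:pairs}
For $0<\varepsilon<1$ and all large $d$, there are at least $\tau_d^{1-\varepsilon}$ disjoint pairs of points in $\mathbb{R}^d$ with this property. Each point is strictly closer to the origin than to its partner, and strictly closer to its partner than to any point of another pair.
\end{lemma}

\begin{proof}
Fix a small $\kappa>0$. For a unit vector $o$, the cap $\{u:\langle u,o\rangle\ge\kappa\}$ occupies a fraction $(1-\kappa^2)^{(1+o(1))d/2}$ of the sphere. This is at least $\tau_d^{-\varepsilon/2}$ if $\kappa$ is small and $d$ is large. Some such cap therefore contains at least $\tau_d^{1-\varepsilon/2}$ points of a kissing configuration. After translation by $-\kappa o$, they have squared norms at most $1-\kappa^2$ and pairwise distances at least $1$.

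Let $\sigma=\kappa^2/8$ and start with $r=1$. Put $r'=(1+\sigma/2)r$, and take a maximal matching among pairs at distance less than $r'$. If it covers at least half of the points, stop. Otherwise keep the unmatched points, which are $r'$-separated, replace $r$ by $r'$, and repeat. The diameter is at most $2$ and each round keeps half of the points. For large $d$ we therefore stop within $O(1/\sigma)$ rounds, with at least $\tau_d^{1-\varepsilon}$ pairs. All distances are then at least $r$, and partners are within $r'$.

Replace each pair $u,u'$ by $(1-\sigma)u+\sigma u'$ and $\sigma u+(1-\sigma)u'$. Squared norms remain at most $1-\kappa^2$. The squared distance between partners is at least $(1-2\sigma)^2>1-\kappa^2$, and at most $(1-2\sigma)^2r'^2$.

Each new point is the mean of a two-valued random vector of total variance at most $\sigma(1-\sigma)r'^2$. For independent vectors, $|\E U-\E U'|^2$ equals $\E|U-U'|^2$ minus the two variances. So points of different pairs have squared distance at least $r^2-2\sigma(1-\sigma)r'^2$. This exceeds $(1-2\sigma)^2r'^2$, because $(1+\sigma/2)^2(1-2\sigma+2\sigma^2)<1$.
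\end{proof}

\begin{theorem}\label{th:nn}
Fix $\varepsilon>0$, and let $d$ depend on $C$. Condition \ref{c1} can be met:
\begin{enumerate}
\item for the Bayes populations, exactly when $K=o(C\log C)$; their minimax error obeys \eqref{eq:main} with $\beta=(\log C)/T$;
\item for the nearest neighbor populations with $\tau_d\le C^{1-\varepsilon}$, exactly when $K=o(C\log C)$;
\item for the nearest neighbor populations with $\tau_d\ge C^{1+\varepsilon}$, exactly when $K=o(C)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement 1 and the sufficiency in statements 2 and 3 follow from Theorem \ref{th:main} and Lemma \ref{lem:hub}.

For necessity, represent each group of a grouped population with $w=0$ by one identity, uniform on a ball of diameter $1$. Place the balls more than $1$ apart. The formula for $A_K$ in \eqref{eq:group} is unchanged. The law of a class and its test points, given the group, still does not depend on $(p_j)$. The lower bound for $H=1$ therefore holds for nearest neighbor populations in every dimension. This proves statement 2.

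For statement 3, it remains to treat a subsequence on which $K/C$ is bounded away from $0$ and $K\le C\log C$. Lemma \ref{lem:pairs} supplies $M\ge C^{1+\varepsilon/2}$ pairs. For each pair create an identity of mass $(1-p)/M$, uniform on two equal, sufficiently small balls around its points. Add a hub identity of mass $p$, uniform on a small ball around the origin.

If $p=0$, an error requires a second class of the same identity, so $A_K\ge1-K/M\to1$. If $p=1/(2C)$, an error occurs whenever a hub is present and a test point lies in a different ball from its template. Hence
\[
1-A_K\ge\tfrac12(1-p)\big(1-(1-p)^{K-1}\big),
\]
which is bounded away from $0$. The two test sets can be coupled to coincide with probability $(1-p)^C\ge1/2$, so Condition \ref{c1} fails.
\end{proof}

\section{Remedial modification of an arbitrary classifier}
We now drop all assumptions on the scores. Removing the worst hubs is a natural remedy, but a single cutoff forces a compromise: a low cutoff discards too many classes, and a high one leaves too much variance. We instead sort the classes into levels. We then show that the statistical error caused by a level is large only if ignoring that level improves the accuracy.

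Let $K\ge C$, and let $\beta=(\log C)/T$ exceed a large absolute constant. Put
\begin{gather*}
\delta=e^{-\beta},\qquad q=\big\lceil\sqrt{\beta/\log\beta}\,\big\rceil,\qquad\varrho=e^{\beta/(q+1)},\qquad\ell=\lceil4\log C\rceil,\\
n=\lfloor C/\beta\rfloor,\qquad\nu=C-4n,\qquad\theta=(K-1)/\nu,\qquad\vartheta=(1-5/\beta)/T,
\end{gather*}
and, for $1\le j\le q$,
\[
a_j=\log\frac C{\ell^2\varrho^j},\qquad\delta_j=e^{-\vartheta a_j},\qquad w_j=\delta\varrho^j .
\]
In this section $\lesssim$ hides a factor of at most $\beta^{cq}$.

We have $\delta\ge C^{-1/2}$, $a_j>0$, $\theta\ge1$, $\vartheta\le1/2$ and $\sum_jw_j\le1/(\varrho-1)\le1/2$. Since $C^{-\vartheta}=e^5\delta$ and $\ell^{4\vartheta}\le(5T\beta)^{4/T}\le c\beta^2$,
\begin{equation}\label{eq:dw}
\delta_j^2\lesssim\delta w_j .
\end{equation}
Let $U_1,\dots,U_q$ be independent exponential variables of mean $\theta$, and let $S_j=U_j+\dots+U_q$. From $\theta\le T/(1-4/\beta)$ we get $\vartheta\theta\le1-1/\beta$. Thus $\E e^{\vartheta U_j}\le\beta$ and $\E[(U_j/\theta)e^{\vartheta U_j}]\le\beta^2$, which give
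\begin{equation}\label{eq:mgf}
\E\big[(1+S_j/\theta)e^{\vartheta S_j}\big]\lesssim1 .
\end{equation}

Keep one test point per class. Set aside three blocks, I, II and III, of $n$ classes each. From the remaining $\nu+n$ classes, take a $\Poi(\nu)$ number to form the \emph{gallery}. If there are too few, the index is set to $0$. This has probability at most $\nu/n^2\lesssim\delta$, and $\mathcal L\le1$ for any index in $[0,1]$. We may therefore analyze the procedure as if the supply were unlimited. The gallery is then a Poisson process of intensity $\nu\pi$.

\begin{definition}[Modified classifier]
A probe is \emph{easy} if at most $\ell$ classes of block I beat it. Write $\iota(\omega)$ for the indicator of this event. For any class $z$, let $D(z)$ be the number of easy probes of block II that it beats. The \emph{level} of $z$ is the least $j\in\{1,\dots,q\}$ with $D(z)\le\ell\varrho^j$, or $q+1$ if there is none.

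For each input, the modified classifier draws a cutoff $k$. It takes each value $k\le q$ with probability $2w_k$, and otherwise takes $k=q+1$. It predicts the highest scoring class of level less than $k$, or an arbitrary class if there is none.
\end{definition}

\begin{definition}[Certifying index]
Let $\sigma$ be the least $j$ with $S_j>a_j$, or $q+1$ if there is none, and put
\[
g(r_1,\dots,r_q)=\E\prod_{j<\sigma}L_{r_j}(U_j).
\]
Let $R_j(\omega)$ count the gallery classes of level $j$ that beat $\omega$. For $1\le k\le q+1$, put
\[
\Lambda_k=\frac1n\sum_{\omega\in\mathrm{III}}\iota(\omega)\,g\big(R_1(\omega),\dots,R_{k-1}(\omega),0,\dots,0\big).
\]
The index is $f=\Lambda_{q+1}+\sum_{k\le q}w_k(\Lambda_k-\Lambda_{q+1})$, clipped to $[0,1]$.
\end{definition}

Below, $\E_\omega$ averages over a fresh probe with everything else fixed. Put $h(z)=\E_\omega[\iota(\omega)\one\{z\succ\omega\}]$. Call a class of level $j\le q$ \emph{irregular} if $h(z)>4\ell\varrho^j/n$. Call an easy probe \emph{irregular} if $V>4\ell/n$. Let $\varepsilon_0$ be the $\pi$-measure of the irregular classes plus the probability of the irregular probes. It depends only on blocks I and II.

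\begin{lemma}\label{lem:screen}
For $1\le k\le q+1$,
\[
\E\,\pi\{\mathrm{level}\ge k\}\le2\varrho^{1-k},\qquad\E\varepsilon_0\le2C^{-4},\qquad\E\,\E_\omega\big[(1-\iota)(1-V)^{K-1}\big]\le\delta .
\]
\end{lemma}

\begin{proof}
The identity $v\,\Pp(\Bin(n,v)=r)=\frac{r+1}{n+1}\Pp(\Bin(n+1,v)=r+1)$ gives
\[
\E\int D\,d\pi=n\,\E\big[V\,\Pp(\Bin(n,V)\le\ell\mid V)\big]\le\ell+1 .
\]
Markov's inequality proves the first claim for $k\ge2$. The case $k=1$ is trivial.

If $np\ge4u$, then $\Pp(\Bin(n,p)\le u)\le2^u(1-p/2)^n\le e^{-u}$. Given block I, $D(z)$ is $\Bin(n,h(z))$. Apply the bound with $u=\ell\varrho^j$, for the largest $j\le q$ such that $h(z)>4\ell\varrho^j/n$, if one exists. It shows that any fixed class is irregular with probability at most $e^{-\ell}\le C^{-4}$. Taking $u=\ell$ gives the same bound for a fixed probe.

Finally, $\Pp(\Bin(n,v)>\ell)\le2^{-\ell}(1+v)^n$, and $(1+v)^n(1-v)^{K-1}\le1$ because $n\le K-1$. As $2^{-\ell}\le\delta$, the third claim follows.
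\end{proof}

Fix blocks I and II. For each probe, the counts $R_j$ are independent Poisson variables with means
\[
\lambda_j(\omega)=\nu\,\pi\{z\text{ of level }j:z\succ\omega\}.
\]
Write $\lambda_{<k}=\sum_{j<k}\lambda_j$, and put
\[
\alpha_k=\E_\omega\big[\iota\,e^{-\theta\lambda_{<k}}\big],\qquad\Gamma_k=\alpha_k-\alpha_{q+1}\ge0 .
\]
Thus $\Gamma_k$ measures the accuracy gained when competitors of levels $k,\dots,q$ are ignored. The key lemma bounds the statistical error by these gains.

\begin{lemma}\label{lem:key}
Conditionally on blocks I and II, for every $1\le k\le q+1$,
\[
\E(\Lambda_k-\alpha_k)^2\lesssim\delta_1^2+\sum_{i=1}^q\delta_i^2\Gamma_i+C^2\varepsilon_0 .
\]
\end{lemma}

\begin{proof}
Within this proof, set $R_j=\lambda_j=0$ for $j\ge k$. Put
\[
d_i(\omega)=e^{-\theta\lambda_{<i}}-e^{-\theta\lambda_{<q+1}},\qquad\text{so that}\qquad\E_\omega[\iota d_i]\le\Gamma_i\le1 .
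\]
Given numbers $\zeta_1,\dots,\zeta_q$, define $Z_{q+1}=1$, and recursively $Z_j=1$ if $S_j>a_j$ and $Z_j=\zeta_jZ_{j+1}$ otherwise. Then $Z_1=\prod_{j<\sigma}\zeta_j$. Telescoping gives, for $1\le j\le q+1$,
\begin{equation}\label{eq:tele}
Z_1=\zeta_1\cdots\zeta_{j-1}Z_j+\sum_{i<j}\zeta_1\cdots\zeta_{i-1}\one\{S_i>a_i\}(1-\zeta_iZ_{i+1}).
\end{equation}
We will take each $\zeta_i$ to be a function of $U_i$. In every term, the leading product is then independent of the remaining factors.

1) \emph{Bias.} Fix $\omega$ and take $\zeta_i=\J(\lambda_iU_i)$. By \eqref{eq:thin}, $\E g(R_1,\dots,R_q)=\E Z_1$. For $x,y\in[-1,1]$ we have $1-xy\le(1-x)+(1-y)$. With $\lambda_{\ge i}=\lambda_i+\dots+\lambda_q$, \eqref{eq:bounds} therefore gives
\[
0\le1-\zeta_iZ_{i+1}\le\min(2,S_i\lambda_{\ge i})\le2(2+S_i/\theta)\big(1-e^{-\theta\lambda_{\ge i}}\big).
\]
Take expectations in \eqref{eq:tele} with $j=q+1$. Using \eqref{eq:mix}, \eqref{eq:mgf} and $\one\{S_i>a_i\}\le\delta_ie^{\vartheta S_i}$, we get
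\[
\big|\E Z_1-e^{-\theta\lambda_{<q+1}}\big|\lesssim\sum_i\delta_id_i(\omega).
\]
Multiply by $\iota$ and average over $\omega$. The Cauchy--Schwarz inequality and $\Gamma_i\le1$ give $(\E\Lambda_k-\alpha_k)^2\lesssim\sum_i\delta_i^2\Gamma_i$.

2) \emph{Partial averages.} For $j\le q$ put
\[
g_j(\omega;r_j,\dots,r_q)=\E\,g\big(R_1(\omega),\dots,R_{j-1}(\omega),r_j,\dots,r_q\big),\qquad b_j(\omega)=\sup_r|g_j(\omega;r)| .
\]
Then $g_j=\E Z_1$, where now $\zeta_i=\J(\lambda_iU_i)$ for $i<j$ and $\zeta_i=L_{r_i}(U_i)$ for $i\ge j$. By \eqref{eq:bounds} and $\vartheta\le1/2$,
\[
|Z_j|\le e^{\min(S_j,a_j)/2}\le e^{a_j/2}\delta_je^{\vartheta S_j}.
\]
The first inequality also gives $|Z_i|\le e^{a_j/2}$ for all $i\le j$. Hence \eqref{eq:tele}, \eqref{eq:mix} and \eqref{eq:mgf} yield
\begin{equation}\label{eq:bj}
b_j^2\le e^{a_j}\le C,\qquad b_j^2\lesssim e^{a_j}\sum_{i\le j}\delta_i^2e^{-\theta\lambda_{<i}} .
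\end{equation}

3) \emph{Variance due to block III.} By \eqref{eq:bj} with $j=1$, $\sup g^2\lesssim C\delta_1^2$. Given the gallery, $\Lambda_k$ is an average of $n$ independent terms. Its conditional variance is thus $\lesssim(C/n)\delta_1^2\lesssim\delta_1^2$.

4) \emph{Variance due to the gallery.} The conditional mean of $\Lambda_k$, given the gallery classes of levels $j,\dots,q$, is
\[
\Phi_j=\E_\omega\big[\iota\,g_j(\omega;R_j,\dots,R_q)\big].
\]
Put $\Phi_{q+1}=\E\Lambda_k$. By orthogonality of martingale differences, $\Var\Phi_1=\sum_{j<k}\E(\Phi_j-\Phi_{j+1})^2$.

For a square integrable function of a Poisson process, the variance is at most the integral, against the intensity, of the mean squared change caused by adding one point \cite[Theorem 18.7]{last}. Apply this to level $j$, with the higher levels fixed. Adding a class $z$ changes $\Phi_j$ by at most $2\E_\omega[\iota\one\{z\succ\omega\}b_j]$. By the Cauchy--Schwarz inequality,
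\[
\E(\Phi_j-\Phi_{j+1})^2\le4\nu\int_{\text{level }j}h(z)\,\E_\omega\big[\iota\one\{z\succ\omega\}b_j^2\big]\,\pi(dz).
\]
Irregular classes and probes contribute at most $4C^2\varepsilon_0$. The rest is at most
\[
\frac{16\ell\varrho^j}{n}\,\E_\omega\big[\iota\one\{V\le4\ell/n\}\lambda_jb_j^2\big].
\]
If $V\le4\ell/n$, then $\lambda_j\le8\ell\beta$. As $\theta\ge1$, this implies $\lambda_j\le16\ell\beta(1-e^{-\theta\lambda_j})$. Moreover, $e^{-\theta\lambda_{<i}}(1-e^{-\theta\lambda_j})\le d_i$ for $i\le j$. By \eqref{eq:bj}, the last display is therefore
\[
\lesssim\frac{\ell^2\varrho^je^{a_j}}{n}\sum_{i\le j}\delta_i^2\Gamma_i=\frac Cn\sum_{i\le j}\delta_i^2\Gamma_i\lesssim\sum_i\delta_i^2\Gamma_i .
\]
Summing over $j$ and adding steps 1 and 3 completes the proof.
\end{proof}

\begin{theorem}\label{th:cert}
Let $K\ge C\ge2$ and $\beta=(\log C)/T$. For all class sizes $n_i\ge1$,
\[
c\,(1+\beta)^{-3}e^{-\beta}\le\inf\sup_P\E\mathcal L\le c'\exp\Big(-\beta+c'\sqrt{\beta\log(2+\beta)}\Big).
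\]
The infimum is over all indices and all modifications, and the supremum is over all populations. Thus Condition \ref{c2} can be met exactly when $K=o(C\log C)$. The modification used for the upper bound also keeps $\E\sup_{K'\ge2}(A_{K'}-\widetilde A_{K'})_+$ below the same bound.
\end{theorem}

\begin{proof}
In a Bayes population every modification has $\widetilde A_K\le A_K$, so $\mathcal L\ge|f-A_K|$. The lower bound follows from Theorem \ref{th:nn}.

The upper bound is trivial for bounded $\beta$. Otherwise use the construction above. Clipping cannot increase $\mathcal L$, so we analyze $f$ before clipping. Put
\[
\Gamma=\sum_{k\le q}w_k\Gamma_k,\qquad\mathcal E=f-\alpha_{q+1}-\Gamma,\qquad r=w_1+C^2\varepsilon_0/\delta .
\]
The error $\mathcal E$ is a convex combination of the $\Lambda_k-\alpha_k$. By Lemma \ref{lem:key} and \eqref{eq:dw}, its second moment given blocks I and II is $\lesssim\delta(\Gamma+r)$. By Lemma \ref{lem:screen}, $\E r\le2\varrho\delta$. The inequality $|\mathcal E|\le\Gamma+r+\mathcal E^2/(4(\Gamma+r))$ now gives
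\begin{equation}\label{eq:excess}
\E(|\mathcal E|-\Gamma)_+\lesssim\varrho\delta .
\end{equation}

We first compare $f$ with $A_K$. Since $\theta\lambda_{<q+1}\le(K-1)V$,
\[
A_K\le\alpha_{q+1}+\E_\omega\big[(1-\iota)(1-V)^{K-1}\big].
\]
Also $\alpha_{q+1}-f\le|\mathcal E|-\Gamma$. Lemma \ref{lem:screen} and \eqref{eq:excess} give $\E(A_K-f)_+\lesssim\varrho\delta$.

We next compare $f$ with $\widetilde A_K$. With cutoff $k$, a probe is classified correctly if its own class has level less than $k$ and no competitor of level less than $k$ beats it. By \eqref{eq:exp}, this has probability at least
\[
\E_\omega(1-\lambda_{<k}/\nu)^{K-1}-\pi\{\mathrm{level}\ge k\}\ge\alpha_k-\frac1{K-1}-\pi\{\mathrm{level}\ge k\}.
\]
Let $m$ be the average of $\pi\{\mathrm{level}\ge k\}$ over the random cutoff. By Lemma \ref{lem:screen},
\[
\E m\le\sum_{k\le q}4w_k\varrho^{1-k}+2\varrho^{-q}=(4q+2)\varrho\delta .
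\]
Averaging over the cutoff gives $\widetilde A_K\ge\alpha_{q+1}+2\Gamma-1/(K-1)-m$. Hence
\[
f-\widetilde A_K\le|\mathcal E|-\Gamma+\frac1{K-1}+m,
\]
and $\E(f-\widetilde A_K)_+\lesssim\varrho\delta$.

Altogether $\E\mathcal L\le\beta^{cq}e^{\beta/(q+1)}e^{-\beta}$, which is the stated bound by the choice of $q$. Finally, the modification spoils a correct prediction only when it ignores the true class. So $\widetilde A_{K'}\ge A_{K'}-m$ for every $K'$.
\end{proof}

For $K<C$, Condition \ref{c2} can always be met. Use Theorem \ref{th:main} without any modification if $K\le\sqrt C$. Otherwise apply Theorem \ref{th:cert} to $K$ of the test classes.

\section{Discussion on the applicability of the indices}
If the number of classes will change, the ranks of the true classes should be reported. By Theorem \ref{th:conf}, no later normalization of the confusion matrix can replace them.

When a bound on hubness is available, as for low-dimensional nearest neighbor rules, the index $\Lambda_g$ with the weights \eqref{eq:g} is nearly optimal. The kissing number grows exponentially, so this guarantee ends at a dimension of order $\log C$. In higher dimensions, any extrapolation for the unmodified classifier rests on an assumption that the test set cannot verify.

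Theorem \ref{th:cert} applies without such an assumption. Its index is always an approximate upper bound for the original classifier, so a poor value is reliable evidence against that classifier. A good value is guaranteed only after the modification. If the original classifier is within $\varepsilon$ of the best possible $K$-class accuracy, then $|f-A_K|\le\mathcal L+\varepsilon$, and the same index estimates $A_K$.

All our upper bounds hold with one test point per class, and all lower bounds hold with arbitrarily many. In the worst case, therefore, the range of valid evaluation is extended only by collecting more classes.

\section{Conclusion and future works}
A test on $C$ classes determines the accuracy of an arbitrary score-based classifier only for $o(C)$ classes. Hubs are the obstacle. Once they are bounded, or treated by a modification learned from the test set, the range becomes $o(C\log C)$. No procedure goes further, even for Bayes classifiers.

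The results are worst-case statements about the expected ACSA, with unoptimized constants, and we have not tested the indices empirically. It remains open to close the lower-order gaps in Theorems \ref{th:main} and \ref{th:cert}, and to treat the critical window $\tau_d=C^{1+o(1)}$. Classifiers that are retrained jointly when classes are added lie outside our model, as do classes sampled in clusters.

\end{document}
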